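# Hardening Soft Databases Nearly Optimally in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A soft database may use many references for one object. Hardening it means choosing co-references so as to minimize their cost plus a charge for each distinct tuple that remains. Cohen, Kautz and McAllester proved this problem NP-hard and proposed a greedy search for a local optimum, which can be arbitrarily far from the global one. Here we show that when co-reference costs are symmetric, a deterministic nearly linear time algorithm comes within a factor $O(k^2)$ of the global optimum, where $k$ is the largest arity. It can also bring the number of tuples within a factor $1+\varepsilon$ of the best possible for a given co-reference budget, while exceeding that budget by a factor $O(k^2/\varepsilon^2)$. A slower polynomial time algorithm achieves ratio $2k+1$, and for $k\ge 3$ every ratio below $k-1$ is NP-hard. Without symmetry, a database $S$ with one binary relation is NP-hard to harden within a factor $|S|^{1/2-\eta}$, for every $\eta>0$.

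**Categories and Subject Descriptors:** H.2.5 [Database Management]: Heterogeneous Databases; F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems

**General Terms:** data integration, approximation algorithms

## 1. INTRODUCTION

Facts extracted from text, or collected from several sources, rarely agree on how objects are named. Cohen, Kautz and McAllester [10] called such a collection a *soft* database. They proposed to recover the *hard* database behind it by one global optimization, in which each assumed co-reference has a price and so does each tuple of the result.

Figure 1 shows why the optimization must be global. Identifying the two authors removes no tuple. Neither does identifying the two titles, or the two institutions. The three identifications together remove half of the database.

```
Soft database S:
  author("R. Okafor", "Sparse cuts in planar graphs").
  author("Rita Okafor", "Sparse cuts in planar grpahs").
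  affiliation("R. Okafor", "Leeds University").
  affiliation("Rita Okafor", "Univ. of Leeds").

Hard database H:
  author(okafor, sparse_cuts).
  affiliation(okafor, leeds).
```
**Figure 1: No single co-reference shortens S**

The algorithm of [10] makes one improving identification at a time, so on this example it makes none. Their work leaves open whether a hardening close to the global optimum can be found, particularly in the nearly linear time that large databases require.

Here we answer this question for *symmetric* costs, meaning that reading $u$ as $v$ costs the same as reading $v$ as $u$. Costs computed from edit distance or cosine similarity are of this kind. Let $k$ be the largest arity and $N$ the size of the input. Our main result is a deterministic algorithm that runs in time $O(N\log^3N)$ and comes within a factor $O(k^2)$ of the optimum (Section 5). For a fixed schema this is a constant, whatever the size of the database and the number of names per object. In polynomial time the factor can be reduced to $2k+1$ (Section 6). To our knowledge these are the first approximation guarantees for hardening.

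Both qualifications in these results are needed (Section 3). Unless $P=NP$, the ratio must grow linearly with $k$, and without symmetry it must grow polynomially with the database.

The main algorithm works in rounds. Each round finds a cheap set of co-references that collapses most of the tuples, and the tuples it misses receive more weight in the next round. A final step combines the rounds into a single hardening at the cost of about one round.

## 2. A FORMAL VIEW OF SYMMETRIC HARDENING

We use the definitions of [10]. A soft database $S$ is a nonempty set of tuples $R(r_1,\dots,r_j)$ with $1\le j\le k$, whose arguments are *references*. We are also given a set $I_{\rm pot}$ of arcs $u\stackrel{w}{\to}v$ between references, with weights $w\ge0$. Its *ambiguity* is the largest number of arcs leaving one reference.

An *interpretation* is an acyclic set $I\subseteq I_{\rm pot}$ with at most one arc leaving each reference. Replacing each reference by the end of its chain of arcs turns $S$ into the hard database $I(S)$. Given $\lambda_1>0$ and $\lambda_2\ge0$, the goal is to minimize

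$$c(I)=\|I\|+\lambda_1|I(S)|,\qquad \|I\|=\sum_{u\stackrel{w}{\to}v\,\in I}(w+\lambda_2). \tag{1}$$

We call $I_{\rm pot}$ *symmetric* if the reverse of each arc is present with the same weight. We write $N=k|S|+|I_{\rm pot}|$. Stated running times count arithmetic operations at unit cost.

It is convenient to forget directions. Let $G=(V,E)$ be the graph on the references with an edge wherever $I_{\rm pot}$ has an arc. The length $\ell(e)$ of an edge is $\lambda_2$ plus the least weight of an arc between its ends. Given $F\subseteq E$, put two tuples in the same *cell* of $F$ if they have the same relation and their corresponding arguments are connected in $F$. Let $h(F)$ be the number of cells. Adding edges never increases $h$.

The edges of an interpretation $I$ form a forest $F$ with $\ell(F)\le\|I\|$ and $h(F)=|I(S)|$. Conversely, suppose $I_{\rm pot}$ is symmetric. Given any $F$, take a spanning forest and direct each tree toward a root. This gives an interpretation with $\|I\|\le\ell(F)$ and $|I(S)|=h(F)$. So symmetric hardening is the problem of minimizing $\ell(F)+\lambda_1h(F)$. We write

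$$h_W=\min\{h(F):\ell(F)\le W\}$$

for the size of the smallest hard database available with budget $W$.

Our algorithms work on $G$ and use symmetry only to direct the final forest. For arbitrary $I_{\rm pot}$ they still return an equivalence relation on references, with the same guarantee against every interpretation. If the ambiguity is one, the forest is already an interpretation.

Symmetry does not rescue the greedy search. Let $S=\{R(a_i,b_i):1\le i\le n\}$. Join $a_i$ to $a_{i+1}$, and $b_i$ to $b_{i+1}$, by arcs of weight zero in both directions, and let $\lambda_2=0$. No single arc lowers the cost, so the search stops at $n\lambda_1$. The optimum is $\lambda_1$.

## 3. SOME APPROXIMATIONS ARE NP-HARD

We first show what happens when arcs may go only one way.

**THEOREM 3.1.** *For every $\eta\in(0,1/2)$ it is NP-hard to approximate the minimum of (1) within a factor $|S|^{1/2-\eta}$. This holds for one binary relation, ambiguity at most 7, and $\lambda_2$ and all weights equal to zero.*

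PROOF. Fix an integer $L$ with $(L-2)/(2L+1)>1/2-\eta$. Take a 3-SAT formula with $m$ clauses, each on three distinct variables. For each clause $C$ and each variable $x$ of $C$, draw a path of $L$ edges from a node for $C$ to a node for $x$, using new internal nodes.

The *labels* of $x$ are 0 and 1. The labels of $C$, and of the internal nodes on its paths, are the seven assignments $\sigma\in\{0,1\}^3$ that satisfy $C$. On the path from $C$ to $x$, every label thus gives $x$ a truth value.

Let $q$ be the least prime with $q\ge\max(10L,3mL)$. Choose distinct elements $a_{\sigma,j}$ and $a'_{t,j}$ of $\mathbb F_q$, for $\sigma\in\{0,1\}^3$, $t\in\{0,1\}$ and $1\le j\le L$. A label $\sigma$ at distance $i$ along a path, with truth value $t$, receives the $L$ points

$$A=\{a'_{t,1},\dots,a'_{t,i}\}\cup\{a_{\sigma,i+1},\dots,a_{\sigma,L}\}.$$

For $i=0$ this set does not involve $t$, and for $i=L$ it involves only $t$. It is therefore well defined at nodes shared by several paths. Two labels on one path with different truth values receive disjoint sets.

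For each node $z$ and each polynomial $f$ over $\mathbb F_q$ of degree less than $2L$, create a reference $(z,f)$. For each label $\sigma$ of $z$, with point set $A$, give it an arc to the reference $(z,\sigma,f|_A)$. For each path edge $zz'$, directed away from the clause, and each $f$, put $R((z,f),(z',f))$ in $S$. Then $|S|=3mLq^{2L}\le q^{2L+1}$, and the construction takes polynomial time.

Suppose the formula is satisfiable, and label every node according to one satisfying assignment. Interpret each $(z,f)$ through the label of $z$. The two point sets on an edge have a union of size $L+1$, so the tuples of that edge have at most $q^{L+1}$ images. Hence $|I(S)|\le q^{L+2}$.

Suppose it is unsatisfiable, and let $I$ be any interpretation. Adding arcs cannot increase $|I(S)|$, so assume that every $(z,f)$ has an outgoing arc. For each $f$, these arcs choose a label for every node. Some edge must join labels with different truth values, since otherwise the labels of the variables would satisfy every clause. The image of the corresponding tuple records $f$ at $2L$ points, and so determines $f$. Hence $|I(S)|\ge q^{2L}$.

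The gap is $q^{L-2}>|S|^{1/2-\eta}$. □

For binary relations the exponent is exact.

**PROPOSITION 3.2.** *For a fixed set of relations, arbitrary $I_{\rm pot}$ and fixed $\eta>0$, the minimum of (1) can be approximated within $O(|S|^{1-1/k+\eta})$ in polynomial time.*

PROOF. Let $a(I)$ be the number of distinct references in $I(S)$. Then $a(I)\le k|I(S)|$ and

$$|I(S)|\le\min\bigl(|S|,O(a(I)^k)\bigr)=O(|S|^{1-1/k})\,a(I).$$

So it suffices to minimize $\|I\|+\lambda_1a(I)$ within $O(|S|^\eta)$. Give each arc cost $w+\lambda_2$, and add a sink with an arc of cost $\lambda_1$ from every reference. This is now a directed Steiner tree problem whose terminals are the references of $S$. With $t$ terminals, that problem has a polynomial time $O(t^\eta)$-approximation [8]. □

Even with symmetry, the ratio must depend on the arity.

**THEOREM 3.3.** *For every $k\ge3$ and every constant $\alpha<k-1$, it is NP-hard to approximate the minimum of (1) within a factor $\alpha$, even for symmetric $I_{\rm pot}$ and one relation of arity $k$.*

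PROOF. Vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within any constant below $k-1$ [12]. Take such a hypergraph with $n$ vertices, $m\ge1$ hyperedges and minimum cover size $\tau$. Fix a small rational $\eta\in(0,1)$ and let $M=\lceil2\alpha nm/\eta^{k+1}\rceil$.

Replace each vertex by a path of $M$ references, joined in both directions by arcs of weight one. Order the vertices of each hyperedge, and put in $S$ all $M^k$ tuples that take one reference from each of its paths. Set $\lambda_2=0$ and $\lambda_1=\eta M^{2-k}/m$. If $I$ leaves the path of $v$ in $p_v$ pieces, then

$$\|I\|=\sum_v(M-p_v),\qquad |I(S)|=\sum_{\text{hyperedges }e}\ \prod_{v\in e}p_v .$$

Merging the paths of a minimum cover costs at most $\tau M+\eta M$. An $\alpha$-approximation $I$ therefore has $c(I)\le\alpha(1+\eta)\tau M\le2\alpha nM$.

Let $X=\{v:p_v\le\eta M\}$. A hyperedge avoiding $X$ would give $c(I)>\eta^{k+1}M^2/m\ge2\alpha nM$, so $X$ is a cover. Also $(1-\eta)M|X|\le\|I\|$, so $|X|\le\alpha\tau(1+\eta)/(1-\eta)$. For small $\eta$ this ratio is below $k-1$. □

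## 4. A CLUSTER GROWING PROCEDURE

Both of our algorithms use one procedure, GROW. It is the moat growing method of [1, 13] with a stopping rule left open. For $C\subseteq V$, let $\partial C$ be the set of edges with exactly one end in $C$.

GROW maintains a partition of $V$ into *clusters*, initially singletons. Each cluster is created active, with $y_C=0$. The values $y_C$ of all active clusters increase at unit rate. The radius $\mathrm{rad}(u)$ is the sum of $y_C$ over all past and present clusters containing $u$. Two kinds of event occur, and simultaneous stops are handled before merges.

* **Stop.** An active cluster $C$ becomes inactive if it meets the stopping rule or if $\partial C=\emptyset$.
* **Merge.** Suppose $u$ lies in an active cluster, $v$ lies in another cluster, and the edge $e=\{u,v\}$ is *tight at $u$*. Then the two clusters are replaced by their union, a new active cluster, and $e$ is added to the *merge forest*.

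There are two versions. In the *exact* version, $e$ is tight at $u$ when $\mathrm{rad}(u)+\mathrm{rad}(v)=\ell(e)$, and we put $\kappa=1$. In the *fast* version, it is tight at $u$ when $\mathrm{rad}(u)=\ell(e)$, and we put $\kappa=2$. The process ends when no cluster is active.

The clusters containing a reference $v$ form a chain. Let $D(v)$ be the smallest of them that ever stopped. The output $F$ is the union of the paths in the merge forest between pairs $u,v$ with $D(u)=D(v)$.

The *history* of $v$ consists of the clusters $C$ with $v\in C\subseteq D(v)$. We say $v$ is *shielded* from an edge set $F'$ if $F'\cap\partial C=\emptyset$ for some $C$ in its history.

**LEMMA 4.1.** *For any stopping rule:*

*(a) $\sum_{C:\,e\in\partial C}y_C\le\kappa\ell(e)$ for every edge $e$.*

*(b) $\ell(F)\le2\sum_Cy_C$.*

*(c) If $u$ and $v$ are shielded from $F'$ and connected in $F'$, then they are connected in $F$.*

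PROOF. (a) For $e=\{u,v\}$, the sum equals $\mathrm{rad}(u)+\mathrm{rad}(v)$ at the moment when $u$ and $v$ first share a cluster, or at the end if they never do. Until then the merge rule keeps the sum of the radii at most $\ell(e)$ in the exact version. It keeps each radius at most $\ell(e)$ in the fast version.

(b) For an edge of the merge forest, the sum in (a) is at least $\ell(e)$. Hence $\ell(F)\le\sum_Cy_C|F\cap\partial C|$.

Fix a moment and contract the current clusters. Each is connected in the merge forest, so the remaining edges of $F$ form a forest. We claim that no inactive cluster $C$ has degree one in it. Consider the path joining $u$ and $v$ with $D(u)=D(v)$. If one end lies in $C$, then $D(u)\subseteq C$, so both ends and the whole path lie in $C$. Otherwise the path uses either no edge of $\partial C$ or at least two. This proves the claim.

The nonisolated nodes of a forest have average degree less than two. So the active clusters have total degree at most twice their number. Integrating over time gives (b).

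(c) Some cluster in the history of $u$ is left by no edge of $F'$, so it contains $v$. Thus $v\in D(u)$, and $D(v)\subseteq D(u)$ by minimality. By symmetry $D(u)=D(v)$. □

We use two stopping rules. The **budget rule** is given numbers $b(v)\ge0$. It stops $C$ when $\sum_{C'\subseteq C}y_{C'}=b(C)$, where $b(C)=\sum_{v\in C}b(v)$. This is the prize-collecting clustering of Bateni, Hajiaghayi and Marx [3], and the next lemma is in substance theirs.

**LEMMA 4.2.** *Under the budget rule $\ell(F)\le2b(V)$. For every $F'\subseteq E$, the references not shielded from $F'$ have total budget at most $\kappa\ell(F')$.*

PROOF. Let each active cluster pay for its growth from the unspent budgets of its members. The rule stops it exactly when these run out. Thus $\sum_Cy_C\le b(V)$, and Lemma 4.1(b) gives the first claim.

If $v$ is not shielded, then $\partial D(v)\ne\emptyset$, so $D(v)$ was stopped by the rule. Hence $v$ spent its whole budget on clusters in its history, and $F'$ meets the boundary of each of them. The total spent on clusters whose boundary meets $F'$ is at most $\kappa\ell(F')$, by Lemma 4.1(a). □

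The **cut rule** is given a vector $x\in\mathbb R_{\ge0}^E$ and a threshold $\theta>0$. It stops $C$ as soon as it is created if $x(\partial C)<\theta$, where $x(\partial C)=\sum_{e\in\partial C}x_e$.

After such a run, choose a set $U\subseteq S$ containing one tuple from each cell of $F$, so that $|U|=h(F)$. For a tuple $\Phi$ and a vector $z\in\mathbb R^E$, define

$$g_\Phi(z)=\sum_{v\text{ an argument of }\Phi}z(\partial D(v)).$$

We identify edge sets with their indicator vectors.

**LEMMA 4.3.** *Under the cut rule:*

*(a) $\ell(F)\le(2\kappa/\theta)\sum_e\ell(e)x_e$.*

*(b) $g_\Phi(x)\le k\theta$ for every tuple $\Phi$.*

*(c) For every $F'\subseteq E$, the tuples $\Phi\in U$ with $g_\Phi(F')=0$ lie in distinct cells of $F'$. In particular,*

$$h(F')\ \ge\ |U|-\sum_{\Phi\in U}g_\Phi(F'). \tag{2}$$

PROOF. Every cluster with $y_C>0$ has $x(\partial C)\ge\theta$. By Lemma 4.1(a),

$$\theta\sum_Cy_C\le\sum_ex_e\sum_{C:\,e\in\partial C}y_C\le\kappa\sum_e\ell(e)x_e,$$

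and Lemma 4.1(b) gives (a). Every stopped cluster has $x(\partial C)<\theta$, which gives (b).

If $g_\Phi(F')=0$, then all arguments of $\Phi$ are shielded from $F'$. By Lemma 4.1(c), two such tuples in one cell of $F'$ lie in one cell of $F$. If both belong to $U$, they are equal. Every other tuple of $U$ has $g_\Phi(F')\ge1$, so (2) follows. □

Part (c) is the main new observation. The function $h$ couples all the columns of the database, yet (2) bounds it from below by a linear function of the edge set. By part (b), that bound is nearly $h(F)$ at the point $x$ when $k\theta$ is small.

**LEMMA 4.4.** *With either rule, the fast version runs in time $O(N\log N)$ and the exact version runs in polynomial time.*

PROOF. There are $O(|V|)$ events. In the exact version each is found by scanning the edges and clusters. Each event introduces at most one division by two, so the numbers keep polynomial length.

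In the fast version, each cluster keeps a meldable heap of the pairs $(u,e)$ with $u$ in the cluster and $e$ incident to $u$. The key is $\ell(e)-\mathrm{rad}(u)$. All keys in a heap fall at the same rate, so they can be maintained by lazy offsets, as in algorithms for optimum branchings [20]. An entry whose edge has become internal is discarded when it reaches the top. A global priority queue holds the next event of each active cluster. Altogether there are $O(N)$ heap operations, each of cost $O(\log N)$.

Unspent budgets are added at a merge. To update $x(\partial C)$, scan the edges incident to the cluster with fewer references. Each reference is scanned $O(\log N)$ times. Each cluster also lists its members that have not yet been in a stopped cluster, which yields the classes of references with equal $D(v)$.

Finally, root the merge forest and number it in preorder. An edge belongs to $F$ exactly when the subtree below it contains part, but not all, of some class. Record the least and greatest number in each class. One bottom-up pass then tests whether a class meeting a subtree extends outside that subtree's interval. □

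## 5. A NEARLY LINEAR TIME HARDENING ALGORITHM

One run of the budget rule collapses most tuples about as well as the optimum does. The tuples it misses may still far outnumber the optimal hard database. Repeating on the missed tuples and keeping every forest would multiply the cost by the number of repetitions. Instead we reweight the tuples, *average* the forests, and round the average with the cut rule.

**THEOREM 5.1.** *Let $I_{\rm pot}$ be symmetric, $W>0$ and $0<\varepsilon\le1$. In deterministic time $O(\varepsilon^{-1}N\log^2N)$ one can find an interpretation $I$ with*

$$\|I\|\le\frac{600k^2}{\varepsilon^2}\,W$$

*such that, for every interpretation $I^*$ with $\|I^*\|\le W$:*

*(i) $|I(S)|\le(1+\varepsilon)|I^*(S)|$;*

*(ii) after at most $\varepsilon|S|$ tuples are set aside, any two remaining tuples identified by $I^*$ are also identified by $I$.*

We may assume $|S|\ge2$. The algorithm follows, with GROW always in its fast version.

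**Efficient Hardening**

```
δ := ε/6;   T := ⌈(2/δ) log₂|S|⌉;   μ(Φ) := 1 for every Φ in S
for t = 1, ..., T
    p := μ scaled to have total mass 1
    b(v) := (2W/δ) · (p-mass of the tuples containing v), for each v
    F_t := GROW with the budget rule for b
    mark cells of F_t in order of decreasing p-mass,
        until the marked mass is at least 1 − δ
    double μ(Φ) for every Φ in an unmarked cell
x := (F_1 + ... + F_T)/T
F := GROW with the cut rule for x and θ = δ/k
return a spanning forest of F ∪ F_1, directed toward roots
```

PROOF. Let $F^*$ be any edge set with $\ell(F^*)\le W$.

*Each round is cheap and marks at most $h_W$ cells.* The budgets sum to at most $2kW/\delta$, so Lemma 4.2 gives

$$\ell(F_t)\le4kW/\delta. \tag{3}$$

By the same lemma, the references not shielded from $F^*$ in round $t$ have total budget at most $2W$. By the choice of $b$, the tuples containing such a reference have $p$-mass at most $\delta$.

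Among the other tuples, any two in one cell of $F^*$ lie in one cell of $F_t$, by Lemma 4.1(c). So at most $h(F^*)$ cells of $F_t$ carry mass at least $1-\delta$. The algorithm marks the heaviest cells first, and hence marks at most $h(F^*)$ of them. Since $F^*$ was arbitrary, it marks at most $h_W$.

In the first round $p$ is uniform. The preceding argument then proves (ii), because the output connects everything that $F_1$ connects.

*Each tuple is usually in a marked cell.* In one round the total of $\mu$ grows by a factor of at most $1+\delta$. If a tuple is in an unmarked cell in $a$ rounds, then $2^a\le|S|(1+\delta)^T$. Hence

$$a\le\log_2|S|+1.45\,\delta T\le2\delta T. \tag{4}$$

*The forest $F$ has few cells.* Let $U$ and $g_\Phi$ belong to the final run of GROW. By Lemma 4.3(b),

$$\sum_{t=1}^Tg_\Phi(F_t)=T\,g_\Phi(x)\le\delta T.$$

The terms are nonnegative integers, so $g_\Phi(F_t)\ne0$ in at most $\delta T$ rounds.

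Call a pair $(\Phi,t)$ with $\Phi\in U$ *good* if $g_\Phi(F_t)=0$ and $\Phi$ lies in a marked cell of $F_t$. By (4), each $\Phi\in U$ belongs to at least $(1-3\delta)T$ good pairs. By Lemma 4.3(c), the good tuples of one round lie in distinct marked cells, so each round has at most $h_W$ good pairs. Counting the good pairs both ways gives

$$h(F)=|U|\le\frac{h_W}{1-3\delta}=\frac{h_W}{1-\varepsilon/2}\le(1+\varepsilon)h_W .$$

Adding $F_1$ cannot increase the number of cells, so (i) holds.

*The output is cheap.* By (3), $\sum_e\ell(e)x_e\le4kW/\delta$. Lemma 4.3(a) gives

$$\ell(F)\le\frac{4k}{\delta}\cdot\frac{4kW}{\delta}=\frac{576k^2W}{\varepsilon^2}.$$

The forest $F_1$ adds at most $24kW/\varepsilon$.

*Running time.* A round consists of one run of GROW, a sort of the tuples by the components of their arguments, and a sort of the cells by mass. It takes time $O(N\log N)$, and there are $O(\varepsilon^{-1}\log N)$ rounds. □

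**COROLLARY 5.2.** *For symmetric $I_{\rm pot}$, an interpretation whose cost (1) is within a factor $O(k^2)$ of the minimum can be found in deterministic time $O(N\log^3N)$.*

PROOF. The minimum $c^*$ lies between $\lambda_1$ and $\lambda_1|S|$. Run the algorithm with $\varepsilon=1$ and $W=2^j\lambda_1$ for $0\le j\le\lceil\log_2|S|\rceil$, and keep the cheapest result. One of these budgets satisfies $c^*\le W\le2c^*$. For it, $\|I\|\le1200k^2c^*$ and $\lambda_1|I(S)|\le2c^*$. □

## 6. A (2k+1)-APPROXIMATION ALGORITHM

The algorithm above loses a factor $k$ in finding $x$ and another in rounding it. With more time, inequality (2) lets us avoid the first loss.

**THEOREM 6.1.** *Let $I_{\rm pot}$ be symmetric, with rational data. Given rational $W\ge0$ and $\varepsilon>0$, one can find in polynomial time an interpretation with*

$$\|I\|\le2k(1+1/\varepsilon)W\qquad\text{and}\qquad|I(S)|\le(1+\varepsilon)h_W .$$

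*One can also find in polynomial time an interpretation whose cost (1) is at most $2k+1$ times the minimum.*

PROOF. For an integer $j$, let $P(W,j)$ be the convex hull of the edge sets $F'$ with $\ell(F')\le W$ and $h(F')\le j$. Put $\theta=\varepsilon/(k(1+\varepsilon))$. We describe a routine that takes a rational point $x$ and either *succeeds* or separates $x$ from $P(W,j)$.

If $x\notin[0,1]^E$ or $\sum_e\ell(e)x_e>W$, return the violated constraint. Otherwise run the exact version of GROW with the cut rule for $x$ and $\theta$. By Lemma 4.3(a), its output satisfies

$$\ell(F)\le2W/\theta=2k(1+1/\varepsilon)W.$$

If $h(F)\le(1+\varepsilon)j$, the routine succeeds and returns $F$. Otherwise it returns the inequality

$$\sum_{\Phi\in U}g_\Phi(z)\ \ge\ |U|-j. \tag{5}$$

By (2), this holds for all $z\in P(W,j)$. It fails at $x$, because Lemma 4.3(b) and $j<|U|/(1+\varepsilon)$ give

$$\sum_{\Phi\in U}g_\Phi(x)\le\frac{\varepsilon}{1+\varepsilon}|U|<|U|-j .$$

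If the left side of (5) is identically zero, then $P(W,j)$ is empty and we stop.

Given a separation oracle for a polytope with 0/1 vertices, the ellipsoid method finds a point of it or declares it empty in oracle-polynomial time [14, Theorem 6.4.1]. Run this method with our routine as the oracle, halting at the first success. Until then, every answer is a valid separation. If the method returns a point of $P(W,j)$, apply the routine to that point. It cannot be separated, so the routine succeeds. Thus we succeed whenever $P(W,j)$ is nonempty.

For the first claim, try $j=1,2,\dots,|S|$ in order. The first success has $j\le h_W$.

For the second, scale the costs so that all lengths are integers, and take $\varepsilon=2k$. Both factors then equal $2k+1$. Let $F^*$ be optimal. For $j=h(F^*)$, every integer $W\ge\ell(F^*)$ leads to success. A binary search over $0\le W\le\ell(E)$ ends with a success at some $W$ such that $W=0$ or $W-1$ failed. Hence $W\le\ell(F^*)$, and the resulting forest satisfies

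$$\ell(F)+\lambda_1h(F)\le(2k+1)\bigl(\ell(F^*)+\lambda_1h(F^*)\bigr).$$

We do not know $h(F^*)$, so we search for every $j$ and keep the cheapest forest. □

## 7. CONCLUSIONS

Work after [10] developed collective entity resolution through relational clustering [4], Markov logic [19], and message passing between local matchers [17]. Approximation guarantees are known for other objectives. Dedupalog [2] builds on correlation clustering, which charges for violated constraints. Kaminsky et al. [15] repair a database by moving values in a metric space, and obtain a logarithmic ratio through tree embeddings. Graph summarization [16] also counts the edges of a quotient, but charges for corrections rather than for merging names. None of these results bounds the cost (1).

The closest algorithmic work concerns prize-collecting forests [3, 5, 13, 18]. There the penalty is a sum over fixed demands, or a submodular function of the unmet demands, and absolute constant ratios are possible. Theorem 3.3 shows that hardening admits no such ratio.

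Several of our tools are borrowed. Lemma 4.1(b) is the degree argument of Goemans and Williamson [13], and the budget rule with its shielding property comes from [3]. Nearly linear implementations of moat growing appear in [11]. Doubling the weights of missed elements is due to Clarkson [9], and was used for covering problems in [6]. Rounding at a threshold follows [5], and using a failed rounding as a separation oracle follows [7]. What is new is the use of the stopped clusters to bound the number of distinct tuples (Lemma 4.3), and the counting argument that combines many partial hardenings into one.

We have shown that, for symmetric costs and a fixed schema, hardening can be done within a constant factor of the global optimum in nearly linear time. Unless $P=NP$, the best polynomial time ratio lies between $k-1$ and $2k+1$ for $k\ge3$. These guarantees concern the objective of [10]. Theorem 5.1(ii) limits the true duplicates that are missed when the true interpretation fits the budget, but false identifications are limited only through their total cost. The constants in that theorem are large and have not been optimized. It remains open whether ratio $O(k)$ is possible in nearly linear time, and where the exponent for asymmetric costs lies between $1/2$ and $1-1/k$ when $k\ge3$.
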